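\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bt}{\mathbf{t}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Replica symmetry breaking throughout the spin-glass phase of the hierarchical Edwards-Anderson model for $1/2<\sigma<2/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the hierarchical Edwards-Anderson model with Gaussian couplings, zero external field and decay exponent $1/2<\sigma<2/3$. We prove that, at every positive temperature, zero belongs to the support of every infinite-volume limit of the disorder-averaged overlap distribution. Hence the model has no replica-symmetric spin-glass phase. Wherever there is spin-glass order, replica symmetry is broken, the overlap distribution is not self-averaging, and the Gibbs state depends chaotically on the volume. We also prove that the number of overlap values tends to infinity as the temperature goes to zero, which excludes one-step replica symmetry breaking at low temperature. The proofs rest on a sequence of non-mean-field free-energy bounds which treat blocks of spins exactly. We show that these bounds converge faster than they could if the overlap stayed away from zero.
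\end{abstract}

\section{Introduction}

In the Sherrington-Kirkpatrick (SK) model, the spin-glass phase is described by Parisi's replica-symmetry-breaking (RSB) solution \cite{parisi,guerra03,talagrand,panchenko}. In zero field the Parisi measure has the origin in its support at every temperature \cite{AC1}, so spin-glass order cannot occur without RSB. The number of RSB steps diverges at low temperature \cite{ACZ}, and in fact the breaking is full \cite{lopatto}. For interactions that decay with distance, this mean-field (MF) picture competes with the droplet picture \cite{FH}, where the overlap takes only two opposite values. The two are usually told apart by asking whether overlaps near zero survive in the thermodynamic limit.

The hierarchical Edwards-Anderson model (HEA) \cite{FJP} is a non-mean-field (NMF) spin glass on Dyson's lattice \cite{dyson}. Its couplings decay with distance with an exponent $1/2<\sigma<1$. Castellana, Barra and Guerra \cite{CBG} proved that its free energy has a thermodynamic limit and obeys a MF RSB bound, whose error is a sum of order-parameter fluctuations (OPF) over the hierarchical levels. They proposed to look for NMF bounds as a guide to the spin-glass phase, and pointed to the lack of Griffiths' inequalities as the obstacle. Recently, building on \cite{franz}, Franz, Parisi and Ricci-Tersenghi \cite{FPR} proved for all $1/2<\sigma<1$ that at sufficiently low temperature the squared overlap has a variance of the order of the temperature. Their theorem does not say whether the overlap distribution reaches zero, and it leaves room for a replica-symmetric ordered phase at higher temperatures. As they point out, it also does not distinguish one-step from continuous breaking.

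Here we prove three statements for the HEA in zero field with $1/2<\sigma<2/3$. First, at \emph{every} positive temperature, every neighborhood of zero overlap keeps a positive probability as the volume grows (Theorem \ref{zero}). Second, at every temperature where there is spin-glass order, replica symmetry is broken, the overlap distribution fluctuates from sample to sample, and the spin correlations have no thermodynamic limit (Theorem \ref{rsb}). Third, the number of overlap values exceeds any given integer at low enough temperature (Theorem \ref{steps}). The range $\sigma<2/3$ is the one where the critical exponents are expected to be classical, the analog of dimensions above six \cite{KAS}. We do not prove these statements for $\sigma\geq2/3$.

The method follows the program of \cite{CBG}. We keep blocks of $2^n$ spins intact and replace the higher levels with an RSB field. For a suitable order parameter, the error of the resulting bound is $o(2^{-n\sigma})$ per spin. If the overlap stayed away from zero, the bound could be lowered by a multiple of $2^{-n\sigma}$, which is impossible. The role of Griffiths' inequalities is played by the concavity of the free energy in the variances of the disorder, due to Chen, Ho and Issa \cite{CHI} and also used in \cite{FPR}. Our estimate of the OPF is related to the work of Aronow and Lopatto \cite{AL}, who control the remainder of an optimized interpolation for the SK model through quantile intervals. The last step is a quantitative version, for blocks, of an argument of Auffinger and Chen \cite{AC1}.

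\section{Hierarchical Edwards-Anderson Model}

We consider $N=2^n$ spins $S_i=\pm1$, with the Hamiltonian given by the following

\begin{defn}
Let $H_0=0$ and
\[
H_n[S]=H_{n-1}[S_1,\dots,S_{N/2}]+H'_{n-1}[S_{N/2+1},\dots,S_N]-2^{-n\sigma}\sum_{i<j\leq N}J^n_{ij}S_iS_j,
\]
where $H'_{n-1}$ is an independent copy of $H_{n-1}$ and the $J^n_{ij}$ are new independent standard Gaussian variables.
\end{defn}

Throughout, $1/2<\sigma<1$ and $0<\beta<\infty$. The letters $C,c$ denote positive constants depending only on $\sigma$. We write $\langle\cdot\rangle$ for the Gibbs average with weight $e^{-\beta H_n}$. For two replicas we set
\[
R_l=2^{-l}\sum_{i\leq 2^l}S^1_iS^2_i,
\]
and we denote by $R$ the overlap of the whole system. A \emph{limiting overlap law} is a weak limit, along a subsequence of volumes, of the law of $R$ under $\E\langle\cdot\rangle$. We also set
\[
\lambda_l=\beta^22^{l(1-2\sigma)},\qquad \tau_n=\sum_{l>n}\lambda_l,\qquad x_n=2^n\tau_n .
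\]
Thus $\tau_n$ is proportional to $\beta^2 2^{n(1-2\sigma)}$. The number $x_n$, proportional to $\beta^22^{n(2-2\sigma)}$, measures the interaction of a block with the higher levels.

To compare real couplings with RSB fields we need a larger family of systems. A \emph{path} is a nondecreasing right-continuous function $p:[0,1)\to[0,1]$. Paths form a compact subset of $L^2(0,1)$, whose norm is $\|\cdot\|$. For matrices, $\|\cdot\|$ is the Frobenius norm. Given a path, let $m(q)$ be the Lebesgue measure of $\{u:p(u)\leq q\}$, so that $m(p(u))\geq u$.

\begin{defn}
Given $\bt=(t_1,\dots,t_n)$ with $t_l\geq0$, a number $\tau\geq0$ and a path $p$, let
\[
X(S)=\sum_{l=1}^n\sqrt{t_l2^{-l}}\sum_{B}\sum_{i<j\in B}J^l_{ij}S_iS_j,
\]
where $B$ runs over the dyadic blocks of $2^l$ sites. At fixed couplings, let $\Phi(q,h)$ solve on $[0,1]\times\mathbb R^N$
\[
\partial_q\Phi=-\frac\tau2\left(\Delta\Phi+m(q)|\nabla\Phi|^2\right),\qquad \Phi(1,h)=\log\sum_Se^{X(S)+h\cdot S}.
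\]
We define
\[
\psi(\bt,\tau p)=\frac1N\E\,\Phi(0,0)-\frac\tau2-\frac14\sum_lt_l,\qquad
\cP(\bt,\tau,p)=\psi(\bt,\tau p)+\frac\tau4\|p\|^2 .
\]
\end{defn}

The HEA corresponds to $\bt^n=(\lambda_1,\dots,\lambda_n)$ and $\tau=0$. Appending zeros to $\bt$ produces independent copies of the system and does not change $\psi$. By \cite{CBG}, the limit $\varphi=\lim_n\psi(\bt^n,0)$ exists, and the free energy is $f=\varphi+\tau_0/4$.

We recall the standard description of such systems \cite{guerra03,panchenko,AC2,JT}. Let
\[
dh_q=\tau m(q)\nabla\Phi(q,h_q)\,dq+\sqrt\tau\,dW_q,\qquad h_0=0,
\]
with $W$ a Brownian motion, and draw $S$ with weight $e^{X(S)+h_1\cdot S}$. Let $\cF_q$ be generated by the couplings and by the field up to time $q$. Set
\[
M_q=\nabla\Phi(q,h_q)=\E[S|\cF_q],\qquad \chi_q=\nabla^2\Phi(q,h_q),\qquad C_q=\Cov(S|\cF_q),
\]
\[
\Gamma(q)=\E|M_q|^2/N,\qquad \gamma(u)=\Gamma(p(u)).
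\]
Two replicas are obtained by taking an independent uniform variable $U\in[0,1)$ and drawing $S^1,S^2$ independently given $\cF_{p(U)}$. All sites are equivalent, and so are all blocks of a given size. Hence $\E[R_l|U]=\gamma(U)$. We use four facts.

\begin{enumerate}
\item By It\^o's formula, $dM_q=\sqrt\tau\chi_q\,dW_q$, and $\chi_q$ has drift $-\tau m(q)\chi_q^2$. Since $\chi_1=C_1$, this gives
\begin{equation}\label{ito}
\Gamma'(q)=\frac\tau N\E\|\chi_q\|^2,\qquad \chi_q\geq m(q)C_q .
\end{equation}
Moreover $\Gamma(0)=0$ by spin-flip symmetry, and $\Gamma(1)<1$.

\item The derivative of $\cP$ under a linear variation $\delta m$ of the function $m$ is
\begin{equation}\label{var}
\frac\tau2\int_0^1(\Gamma(q)-q)\,\delta m(q)\,dq .
\end{equation}

\item Let $p$ be a step path, equal to $q_j$ on $[m_{j-1},m_j)$, where $0=m_0<\dots<m_k=1$. Then
\begin{equation}\label{cascade}
\E\,\Phi(0,0)=\E\log\sum_{\alpha,S}w_\alpha e^{X(S)+z_\alpha\cdot S}+\frac{N\tau}2(1-q_k).
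\end{equation}
Here $w_\alpha$ is the Ruelle cascade with parameters $m_1,\dots,m_{k-1}$. The centered Gaussian fields $z_{\alpha,i}$ are independent for different sites, with covariance $\tau q_j$ for two leaves that branch at the $j$-th level. Two samples from this Gibbs measure have the law of the replicas above, the $j$-th level corresponding to $U\in[m_{j-1},m_j)$. In particular $\psi$ depends on $\tau$ and $p$ only through $\tau p$, and $|\psi(\bt,\tau p)-\psi(\bt,0)|\leq\tau/2$.

\item For a step path, let $z$ collect the couplings and the increments of the field between the times $0,q_1,\dots,q_k,1$. Each increment is divided by its standard deviation in the absence of drift. By the Cole-Hopf formula, the joint density of $(z,S)$ is proportional to
\begin{equation}\label{density}
\exp\Big(-\frac{|z|^2}2+X(S)+h_1\cdot S-\int_0^1\Phi(p(u),h_{p(u)})\,du\Big).
\end{equation}
The function $\Phi$ is jointly convex in the couplings and in $h$.
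\end{enumerate}

At fixed $N$, the derivatives of $\Phi$ in $h$ are bounded uniformly in the couplings and the path. The quantities above are continuous in the path. We may therefore prove inequalities for step paths and pass to the limit.

The next lemma is due to \cite{CHI}; see also \cite{FPR}. For completeness we include a proof, by the Bochner method for matrix weights \cite{cordero}.

\begin{lem}[Concavity]\label{conc}
For fixed $m_1,\dots,m_{k-1}$, the expectation on the right-hand side of Eq.~\eqref{cascade} is jointly concave in the $t_l$ and the $\tau q_j$. This remains true if the $\tau q_j$ depend on the site.
\end{lem}

\begin{proof}
The cascade is a limit of Gibbs weights of Gaussian generalized random energy models \cite{BK}. For these, gauge transformations and tree automorphisms act transitively on the pairs $(\alpha,S)$ and preserve the covariance. It is thus enough to prove the following: if a group acts transitively on a finite set, then $\E\log\sum_ie^{X_i}$ is concave on the invariant covariances of the centered Gaussian vector $X$.

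Write $X_i=a_i\cdot z$ with $z$ standard Gaussian. In this proof, $\langle\cdot\rangle$ and $\Cov$ refer to the weights $e^{X_i}$, a bar denotes centering, and $1,2$ label replicas. Let $Q$ be an invariant symmetric matrix, $\bar Q$ its centering in both indices, and $v_i=\langle Q_{i\,\cdot}\rangle$. Integration by parts shows that the second derivative in the direction $Q$ is
\[
-\tfrac12\E\langle Q_{12}(Q_{12}-4Q_{13}+3Q_{34})\rangle=\E\langle\bar v^2\rangle-\tfrac12\E\langle\bar Q_{12}^2\rangle .
\]
Consider functions $g_i(z)$, modulo functions of $z$ alone, with the scalar product $(g,g')=\E\Cov(g,g')$. The adjoint of $\partial_k=\partial/\partial z_k$ is $\partial_k^*g=-\partial_kg+z_kg-\bar a^k\bar g$, and
\[
[\partial_j,\partial_k^*]g=\delta_{jk}g+\Cov(a^j,a^k)g+\bar a^k\Cov(a^j,g).
\]
Let $L=\sum_k\partial_k^*\partial_k$. For smooth compactly supported $g$, put $e=\nabla g$ and $s_{12}=\bar a_1\cdot\bar e_2+\bar a_2\cdot\bar e_1$. Then
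\[
(Lg,Lg)=\sum_{j,k}(\partial_j\partial_kg,\partial_j\partial_kg)+\sum_k(\partial_kg,\partial_kg)+\tfrac12\E\langle s_{12}^2\rangle,
\qquad (v,Lg)=\tfrac12\E\langle\bar Q_{12}s_{12}\rangle .
\]
Hence $(v,Lg)^2\leq\frac12\E\langle\bar Q_{12}^2\rangle\,(Lg,Lg)$, and it suffices to show that $v$ is in the closure of the range of $L$. A function orthogonal to the range solves $Lg=0$. It is smooth by ellipticity. Testing the equation against $\eta^2g$, with cutoffs $\eta\uparrow1$, shows that it does not depend on $z$. Finally, $v$ is orthogonal to such functions, because $\E\langle\bar v\,1_{\{i\}}\rangle$ is independent of $i$ and sums to zero.
\end{proof}

A concave function lies below its tangents. Computing the derivative by Gaussian integration by parts, we get
\begin{equation}\label{tangent}
\psi(\bt',\tau'p')\leq\psi(\bt,\tau p)-\frac14\sum_l(t_l'-t_l)\,\E R_l^2-\frac12\int_0^1\gamma\,(\tau'p'-\tau p)\,du,
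\end{equation}
where $\E$ and $\gamma$ refer to the system $(\bt,\tau,p)$. This gives both a bound of Guerra's type and an estimate of its error.

\begin{thm}[Non-mean-field bound]\label{nmf}
Let $t_l'=t_l-s_l$ with $0\leq s_l\leq t_l$, and let $\tau'=\tau+\sum_ls_l$. For all paths $p,p'$,
\begin{align}
\cP(\bt,\tau,p)&\leq\cP(\bt',\tau',p),\label{guerra}\\
\cP(\bt',\tau',p')&\leq\cP(\bt,\tau,p)+\frac14\sum_ls_l\,\E(R_l-p'(U))^2+\frac\tau4\left(\|\gamma-p'\|^2-\|\gamma-p\|^2\right),\label{reverse}
\end{align}
where $\E$ and $\gamma$ refer to $(\bt,\tau,p)$. In particular, for all $n\geq0$ and all $p$,
\begin{equation}\label{bound}
\varphi\leq\cP_n(p)\equiv\cP(\bt^n,\tau_n,p).
\end{equation}
\end{thm}

\begin{proof}
Completing the squares in Eq.~\eqref{tangent} gives Eq.~\eqref{reverse}. Now take $p'=p$ and use the tangent at the primed system. It gives $\cP(\bt,\tau,p)-\cP(\bt',\tau',p)\leq-\frac14\sum_ls_l\E'(R_l-p(U))^2$, and hence Eq.~\eqref{guerra}. Thus $\cP_n(p)$ is nonincreasing in $n$. Its limit is $\varphi$, because $\tau_n\to0$.
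\end{proof}

For $n=0$, Eq.~\eqref{bound} is the MF bound of \cite{CBG} in zero field. For $n>0$ the OPF of the first $n$ levels are absorbed in the block.

\section{Order-Parameter Fluctuations}

To use Eq.~\eqref{reverse} we must bound the OPF. We do so for minimizers of $\cP$, and also for minimizers of $\cP$ with a penalty that keeps them near a given path. In this section $\bt$ and $\tau>0$ are arbitrary and the constants are universal. We start with a form of the de Almeida-Thouless stability condition.

\begin{lem}[Stability]\label{stab}
Let $\kappa\in\{0,1\}$, let $p^*$ be a path, and let $p$ minimize $\cP(\bt,\tau,p)+\kappa\frac\tau4\|p-p^*\|^2$. Then $\gamma=p+\kappa(p-p^*)$ almost everywhere. Moreover, for every value $q$ of $p$,
\begin{equation}\label{stable}
\Gamma'(q)\leq2,\qquad \Gamma(q)-\Gamma(s)\leq4(q-s)\quad\text{for }0\leq s\leq q .
\end{equation}
\end{lem}

\begin{proof}
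The number $\|p-p^*\|^2$ is the least quadratic cost of a coupling of the laws of $p(U)$ and $p^*(U)$. Mix the law of $(p(U),p^*(U))$ with a small multiple of any other law having the same second marginal, and use Eq.~\eqref{var}. We find that, for almost every $u$, the point $q=p(u)$ minimizes over $[0,1]$ the function
\[
\Lambda(s)=\int_s^1\big(\Gamma(r)-(1+\kappa)r+\kappa p^*(u)\big)\,dr .
\]
Since $\Lambda'(0)\leq0<\Lambda'(1)$, we have $\Lambda'(q)=0$ and $\Lambda''(q)\geq0$, also when $q=0$. This gives the formula for $\gamma$, together with $\Gamma(q)\leq2q$ and $\Gamma'(q)\leq2$.

If $2r\leq q$, the inequality $\Lambda(q-2r)\geq\Lambda(q)$ and the monotonicity of $\Gamma$ give
\[
r\,(\Gamma(q)-\Gamma(q-r))\leq\int_{q-2r}^q(\Gamma(q)-\Gamma(s))\,ds\leq4r^2 .
\]
If $2r>q$, we use $\Gamma(q)\leq2q\leq 4r$. By continuity, Eq.~\eqref{stable} extends to all values of $p$.
\end{proof}

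Let $B$ be the block of the first $b=2^l$ sites, with $0\leq l\leq n$, and put $y=\tau b$. A hat denotes restriction to $B$, followed by division by $\sqrt b$ for vectors and by $b$ for matrices. Thus $R_l=\hat S^1\cdot\hat S^2$. We set
\[
Y_u=\hat S\cdot\hat M_{p(u)},\qquad [e]_q=\big(\E[e\cdot\hat\chi_qe]\big)^{1/2}.
\]
The latter is a seminorm on bounded random vectors $e\in\mathbb R^B$.

\begin{lem}\label{three}
For every path and every interval $I\subset(0,1)$, the following hold.
\begin{itemize}
\item[(a)] If $e$ is $\cF_s$-measurable and $s<q$, then $[e]_q^2\leq\E|e|^2\big/\big(y\int_s^qm\big)$.
\item[(b)] If $q\geq\sup_Ip$, then $\big[\int_I\hat M_{p(u)}du\big]_q^2\leq\frac12\int_I\E\|\hat\chi_{p(u)}\|^2du$.
\item[(c)] $\Var\big(\int_IY_u\,du\big)\leq\int_I[\hat S]^2_{p(u)}\,du$.
\end{itemize}
\end{lem}

\begin{proof}
(a) For $r\geq s$ let $g(r)=[e]_r^2$. The drift of $\chi$ and the Cauchy-Schwarz inequality give
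\[
g'(r)\leq-y\,m(r)\,\E|\hat\chi_re|^2\leq-y\,m(r)\,g(r)^2/\E|e|^2 .
\]
Integrating the derivative of $1/g$ proves the claim.

(b) We may take a step path with $0<q_1<\dots<q_k<1$ such that $I$ is a union of steps. Let $\omega_j=m_j-m_{j-1}$. Sums over $j$ will run over the steps in $I$. For these steps and for the sites of $B$, replace $\tau q_j$ by $\tau q_j-\epsilon$, with $\epsilon>0$ small. Let $V(\epsilon)$ be the resulting value of $\E\,\Phi(0,0)$. It is concave by Lemma \ref{conc}.

In the backward recursion for $\Phi$, the change at $q_j$ lengthens by $\epsilon$ the flow generated by $\frac12(\Delta_B\Phi+m_j|\nabla_B\Phi|^2)$. It shortens by $\epsilon$ the following flow, which has parameter $m_{j-1}$. By Taylor expansion, this amounts to replacing $\Phi$ at time $q_j$ by
\[
\Phi+\frac{\epsilon\omega_j}2|\nabla_B\Phi|^2+\frac{\epsilon^2\omega_j^2}2\nabla_B\Phi\cdot\nabla_B^2\Phi\,\nabla_B\Phi-\frac{\epsilon^2\omega_j}4\|\nabla^2_B\Phi\|^2+O(\epsilon^3),
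\]
uniformly in $h$ and the couplings. In particular $V'(0)=\frac b2\sum_j\omega_j\E|\hat M_{q_j}|^2$. Up to $O(\epsilon^3)$, the first three terms equal
\[
\sup_{k_j\in\mathbb R^B}\Big\{\Phi(q_j,h+\epsilon\omega_jk_j)-\frac{\epsilon\omega_j}2|k_j|^2\Big\}.
\]
We bound $V(\epsilon)$ from below by choosing for $k_j$ the restriction of $M_{q_j}$ to $B$. In the Gibbs variational formula for each Cole-Hopf step before time $q$, we use the unperturbed law of the field increments. With $F=\sum_j\omega_jk_j$, we obtain
\begin{align*}
V(\epsilon)-V(0)\geq{}&\E\big[\Phi(q,h_q+\epsilon F)-\Phi(q,h_q)\big]-\frac\epsilon2\sum_j\omega_j\E|k_j|^2\\
&-\frac{\epsilon^2b^2}4\sum_j\omega_j\E\|\hat\chi_{q_j}\|^2+O(\epsilon^3).
\end{align*}
Since $M$ is a martingale, $\E[F\cdot M_q]=\sum_j\omega_j\E|k_j|^2$. The right-hand side is therefore
\[
\epsilon V'(0)+\frac{\epsilon^2b^2}2\Big([\hat F]_q^2-\frac12\sum_j\omega_j\E\|\hat\chi_{q_j}\|^2\Big)+O(\epsilon^3).
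\]
Concavity gives $V(\epsilon)-V(0)\leq\epsilon V'(0)$, and (b) follows.

(c) Take a step path, and let $A_u$ be the Hessian of $\Phi(p(u),h_{p(u)})$ in $z$. By Eq.~\eqref{density}, the law of $z$ given $S$ is log-concave, and its potential has Hessian $A=\mathrm{Id}+\int_0^1A_u\,du$. The variable $bY_u$ is the derivative of $\Phi$ in the field, in the direction of the restriction of $S$ to $B$. Joint convexity of $\Phi$ then gives, for every vector $\xi$,
\[
(\xi\cdot\nabla_zY_u)^2\leq(\xi\cdot A_u\xi)\,(\hat S\cdot\hat\chi_{p(u)}\hat S).
\]
Hence $G=\int_IY_u\,du$ satisfies $\nabla G\cdot A^{-1}\nabla G\leq\int_I\hat S\cdot\hat\chi_{p(u)}\hat S\,du$. The Brascamp-Lieb inequality \cite{BL} states that $\Var(G|S)\leq\E[\nabla G\cdot A^{-1}\nabla G|S]$. Finally, $\E[G|S]$ is constant by gauge symmetry.
\end{proof}

We can now bound the OPF of a block by the following

\begin{thm}[Fluctuation bound]\label{opf}
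Suppose that Eq.~\eqref{stable} holds for all values of $p$. Extend $\gamma$ by the value $2$ on $[1,\infty)$, and set
\[
d(u)=\Var(R_l|U=u),\qquad\theta(u)=\frac{\log^2(2+u^2y)}{u^2y},\qquad D(u)=\gamma(3u)-\gamma(u/2).
\]
Then, for $0<u<1$ and $0<a\leq1/2$,
\begin{gather}
\E[\hat S\cdot\hat C_{p(u)}\hat S]\leq C\theta(u),\label{thermal}\\
\int_0^1d(u)\,du\leq2\int_0^a(\gamma(2a)-\gamma(u))\,du+C\sum_{\substack{u=2^ja<1\\ j\geq0}}u\Big(\theta(u)+\big(\theta(u)D(u)\big)^{2/3}\Big).\label{fine}
\end{gather}
In particular, if $p$ minimizes $\cP(\bt,\tau,\cdot)$, then
\begin{equation}\label{coarse}
\E(R_l-p(U))^2\leq C(\tau2^l)^{-1/2}.
\end{equation}
\end{thm}

\begin{proof}
By Eqs.~\eqref{ito}, \eqref{stable} and the equivalence of the blocks, $\E\|\hat\chi_q\|^2\leq2/y$ for every value $q$ of $p$. Fix $u$, let $q=p(u)$, and let $\bar M$ be the average of $\hat M_{p(v)}$ over $v\in(u/2,u)$. Lemma \ref{three}(b) gives $[\bar M]_q^2\leq2/(uy)$.

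To pass from $\bar M$ to $\hat M_q$, take $p(u/2)\leq s<q$ and put $s_j=q-2^{-j}(q-s)$. By Eq.~\eqref{stable}, the increment $e_j=\hat M_{s_{j+1}}-\hat M_{s_j}$ satisfies $\E|e_j|^2\leq8(q-s_{j+1})$. Since $m\geq u/2$ on $[s,q]$, Lemma \ref{three}(a) gives $[e_j]_q^2\leq16/(uy)$. Let $k\geq0$ be the least integer with $2^k\geq u^2y$. The remainder $e=\hat M_q-\hat M_{s_k}$ has $|e|\leq2$ and $\E|e|^2\leq4\cdot2^{-k}$, so
\[
[e]_q^2\leq\big(\E|e|^4\,\E\|\hat\chi_q\|^2\big)^{1/2}\leq C/(uy).
\]
By the triangle inequality, $[\hat M_q]_q^2\leq C(k+1)^2/(uy)\leq Cu\theta(u)$. Using $\hat C_q\leq\hat\chi_q/u$, we obtain
\begin{equation}\label{SHS}
[\hat S]_q^2=[\hat M_q]_q^2+\E\,\mathrm{tr}(\hat\chi_q\hat C_q)\leq Cu\theta(u).
\end{equation}
A second use of $\hat C_q\leq\hat\chi_q/u$ gives Eq.~\eqref{thermal}.

Conditioning on $\cF_q$ and $S^1$ shows that $d(u)=\E[\hat S\cdot\hat C_q\hat S]+\Var Y_u$. To bound the last term, we show that $Y$ is almost increasing. For $v<v'$, write $\mu=\hat M_{p(v)}$ and $\mu'=\hat M_{p(v')}$. Then
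\[
Y_{v'}-Y_v=|\mu'-\mu|^2+2\mu\cdot(\mu'-\mu)+\mu'\cdot(\hat S-\mu')-\mu\cdot(\hat S-\mu).
\]
Since $\E[\mu\cdot\hat C_{p(v)}\mu]\leq\E[\hat S\cdot\hat C_{p(v)}\hat S]$, and likewise for $v'$, the last three terms have second moments at most $C(\theta(v)+\theta(v'))$. For $0<w\leq u/2$, it follows that $Y_u$ lies between the averages of $Y$ over $(u-w,u)$ and $(u,u+w)$, up to errors with second moment $C\theta(u)$. By Lemma \ref{three}(c) and Eq.~\eqref{SHS}, these averages have variance at most $Cu\theta(u)/w$. Since $\E Y_v=\gamma(v)$, we get
\begin{equation}\label{window}
d(u)\leq C\Big(\frac{u\theta(u)}w+\big(\gamma(u+w)-\gamma(u-w)\big)^2\Big).
\end{equation}
If $u+w\geq1$, this holds trivially by our extension of $\gamma$.

Let $G(v)=\sup_{w\leq v/2}(\gamma(v+w)-\gamma(v-w))/w$. Optimizing $w$ in Eq.~\eqref{window} gives $d(v)\leq C\theta(v)+C(v\theta(v)G(v))^{2/3}$. By the Hardy-Littlewood maximal inequality, the set of $v\in[u,2u]$ with $G(v)>r$ has measure at most $CD(u)/r$. Hence $\int_u^{2u}G^{2/3}\leq Cu^{1/3}D(u)^{2/3}$. Summing over $u=2^ja$ bounds $\int_a^1d$ by the last term of Eq.~\eqref{fine}.

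For the interval $(0,a)$, note that $\E[R_l^2|U=u]=\E\|\E[\hat S\hat S^T|\cF_{p(u)}]\|^2$ is nondecreasing in $u$. Thus $d(u)\leq d(v)+2(\gamma(v)-\gamma(u))$ for $u<v$. Averaging over $v\in(a,2a)$ completes the proof of Eq.~\eqref{fine}.

Finally, for a minimizer we have $\gamma=p$, so the left-hand side of Eq.~\eqref{coarse} is $\int_0^1d$. For $y\geq4$ we take $a=y^{-1/2}$ and use $D\leq2$. For $y<4$ there is nothing to prove.
\end{proof}

\section{Accuracy of the Non-Mean-Field Bounds}

We now associate a path $p^*$ with any limiting overlap law of the HEA, and we estimate the error of the bounds $\cP_n(p^*)$. The first estimate holds for all $1/2<\sigma<1$.

\begin{thm}[Order parameter]\label{order}
Let $P$ be a limiting overlap law. There is a path $p^*$, all of whose values lie in the support of $P$, such that
\begin{equation}\label{rate}
\cP_r(p^*)\leq\varphi+C\tau_rx_r^{-1/2}\qquad\text{for all }r\geq0 .
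\end{equation}
The path $p^*$ is an $L^2$ limit of minimizers of $\cP(\bt^n,\tau,\cdot)$, with $n\to\infty$ and $\tau\to0$.
\end{thm}

\begin{proof}
Let $\cM(\bt,\tau)=\min_p\cP(\bt,\tau,p)$, and let $\mathbf e_l$ be the unit vector of level $l$. Eqs.~\eqref{reverse} and \eqref{coarse} give
\[
\cM(\bt,s)\leq\cM(\bt+\tfrac s2\mathbf e_l,\tfrac s2)+C\sqrt{s2^{-l}} .
\]
We iterate with $s/2,s/4,\dots$ and sum the errors. Together with Eq.~\eqref{guerra}, this yields
\begin{equation}\label{move}
\psi(\bt+s\mathbf e_{l+1},0)\leq\cM(\bt,s)\leq\psi(\bt+s\mathbf e_l,0)+C\sqrt{s2^{-l}} .
\end{equation}
Consider a system $(\bt^n,\tau,p)$, and move the variance $\lambda_{l+1}$ from level $l+1$ to level $l$. By Eqs.~\eqref{tangent} and \eqref{move},
\[
\lambda_{l+1}\E(R_l^2-R_{l+1}^2)\leq C\sqrt{\lambda_{l+1}2^{-l}}+4\tau .
\]
By symmetry $\E(R_l-R)^2=\E(R_l^2-R^2)$. Summing over the levels, we find
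\begin{equation}\label{lock}
\E(R_l-R)^2\leq Cx_l^{-1/2}+C\tau/\tau_n,\qquad1\leq l\leq n .
\end{equation}
For $\tau=0$ this is the overlap-locking estimate of \cite{FPR}.

Now fix $y\geq1$, take $n$ in the subsequence defining $P$, and put $\tau=y2^{-n}$. Let $p=p_{n,y}$ minimize $\cP(\bt^n,\tau,\cdot)$. By Eq.~\eqref{coarse},
\begin{equation}\label{follow}
\E(R-p(U))^2\leq Cy^{-1/2}.
\end{equation}
For $r<n$, we apply Eq.~\eqref{reverse} with $\bt'=\bt^r$ and $p'=p$. By Eqs.~\eqref{lock} and \eqref{follow},
\[
\cP(\bt^r,\tau_r-\tau_n+\tau,p)\leq\cP(\bt^n,\tau,p)+C\tau_r\big(x_r^{-1/2}+y/x_n+y^{-1/2}\big).
\]
Let first $n\to\infty$ and then $y\to\infty$, along subsequences where the paths converge. The limit $p^*$ satisfies Eq.~\eqref{rate}.

It remains to locate the values of $p^*$. In Eq.~\eqref{cascade}, the energy $Z=z_\alpha\cdot S$ has variance at most $y$. Let $\langle\cdot\rangle_0$ be the average over $(\alpha,S)$ in the absence of the field. By Jensen's inequality, the field multiplies the weight of two replicas by at most $\exp(Z^1+Z^2-2\langle Z\rangle_0)$. This factor has Gaussian expectation at most $e^{8y}$. Hence $\E F(R)\leq e^{8y}\,\E\langle F(R)\rangle$ for all $F\geq0$, where the right-hand side refers to the HEA. Take for $F$ the distance to the support of $P$. The right-hand side vanishes as $n\to\infty$, so Eq.~\eqref{follow} gives $\E F(p^*(U))=0$. By right-continuity, $F$ vanishes at every value of $p^*$.
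\end{proof}

Equation \eqref{rate} holds at all scales with the same path. We exploit this to gain at scale $n$ from the stability of a larger block. This is where the restriction on $\sigma$ enters.

\begin{thm}[Improved accuracy]\label{improve}
If $1/2<\sigma<2/3$, the path of Theorem \ref{order} satisfies
\[
\cP_n(p^*)-\varphi=o\big(\tau_nx_n^{-1/2}\big)\qquad\text{as }n\to\infty .
\]
\end{thm}

\begin{proof}
Fix $K=2^k$ with $k\geq1$, and put $n'=n+k$. Then $\tau_{n'}=K^{1-2\sigma}\tau_n$ and $x_{n'}=K^{2-2\sigma}x_n$. Let $p$ minimize $\cP_{n'}(p)+\frac14\tau_{n'}\|p-p^*\|^2$. We work in the system $(\bt^{n'},\tau_{n'},p)$. By Eqs.~\eqref{bound} and \eqref{rate},
\[
\varphi+\tfrac14\tau_{n'}\|p-p^*\|^2\leq\cP_{n'}(p)+\tfrac14\tau_{n'}\|p-p^*\|^2\leq\cP_{n'}(p^*)\leq\varphi+C\tau_{n'}x_{n'}^{-1/2}.
\]
Lemma \ref{stab} gives $\gamma-p^*=2(p-p^*)$. Therefore
\[
\delta^2\equiv\|\gamma-p^*\|^2\leq CK^{\sigma-1}x_n^{-1/2}.
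\]
We apply Eq.~\eqref{reverse} with $\bt'=\bt^n$ and $p'=p^*$. For $l\geq n$, convexity gives $\E(R_l-p^*(U))^2\leq\E(R_n-p^*(U))^2=\int_0^1d+\delta^2$, where $d$ refers to the block of $2^n$ sites. Hence
\begin{equation}\label{gap}
\frac{\sqrt{x_n}}{\tau_n}\big(\cP_n(p^*)-\varphi\big)\leq C(K^{-\sigma}+K^{\sigma-1})+\sqrt{x_n}\int_0^1d(u)\,du .
\end{equation}

We estimate the integral by Eq.~\eqref{fine}. Here $y=\tau_{n'}2^n=K^{1-2\sigma}x_n$, and we choose
\[
a=K^{\sigma/2}x_n^{-1/2},\qquad\eta=K^{3\sigma/2-1}.
\]
Note that $a\to0$ as $n\to\infty$, while $a^2y=K^{1-\sigma}$. By the monotonicity of $\gamma$ and $p^*$,
\[
\int_0^a(\gamma(2a)-\gamma(u))\,du\leq a\big(p^*(3a)-p^*(0)\big)+2\sqrt a\,\delta .
\]
Multiplied by $\sqrt{x_n}$, this has upper limit at most $C\sqrt\eta$, because $p^*$ is right-continuous at zero.

For $u=2^ja$ we have $\theta(u)\leq C(j+k)^24^{-j}K^{\sigma-1}$. Thus $\sqrt{x_n}\sum u\theta(u)\leq Ck^2\eta$. Finally, for fixed $j$ and large $n$, monotonicity gives
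\[
D(u)\leq p^*(4u)-p^*(0)+3\delta/\sqrt u\leq o(1)+CK^{(\sigma-2)/4}.
\]
Since $D\leq2$, dominated convergence in $j$ gives
\[
\limsup_n\sqrt{x_n}\sum u\,(\theta(u)D(u))^{2/3}\leq Ck^2K^{4\sigma/3-1}\leq Ck^2\eta .
\]
The upper limit of the left-hand side of Eq.~\eqref{gap} is therefore at most
\[
C\big(K^{-\sigma}+K^{\sigma-1}+\sqrt\eta+k^2\eta\big).
\]
For $\sigma<2/3$, this tends to zero as $k\to\infty$.
\end{proof}

\section{The Spin-Glass Phase}

Theorem \ref{improve} says that the error of the bound is $o(\sqrt{x_n})$ per block. A path with $p^*(0)>0$ gives all states a common field, which fixes the orientation of the block. We show that removing this field from a small fraction of the pairs of replicas gains a multiple of $\sqrt{x_n}$. This leads to our main result.

\begin{thm}[Zero overlap]\label{zero}
Let $1/2<\sigma<2/3$ and $0<\beta<\infty$. Then zero belongs to the support of every limiting overlap law. Equivalently,
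\[
\liminf_{n\to\infty}\E\big\langle1_{\{|R|<\epsilon\}}\big\rangle>0\qquad\text{for every }\epsilon>0 .
\]
\end{thm}

\begin{proof}
By Theorem \ref{order}, it is enough to show that $q_0=p^*(0)$ vanishes. Suppose that $q_0>0$. By Theorem \ref{improve} and Eq.~\eqref{bound},
\begin{equation}\label{almost}
\cP_n(p^*)-\inf_p\cP_n(p)=o\big(\tau_nx_n^{-1/2}\big).
\end{equation}
Let $\Gamma_n$ be the function $\Gamma$ of the system $(\bt^n,\tau_n,p^*)$.

We first claim that $\limsup_n\Gamma_n(q_0)\leq q_0$. This is clear if $q_0=1$. Otherwise take $p'=\max(p^*,q_0+\epsilon)$ with $\epsilon$ small, so that $\int(p'-p^*)>0$. Equation \eqref{reverse} with $s_l=0$ gives
\[
\cP_n(p')-\cP_n(p^*)\leq\frac{\tau_n}2\big(q_0+\epsilon-\Gamma_n(q_0)\big)\int_0^1(p'-p^*)\,du .
\]
The claim follows from Eq.~\eqref{almost}.

On $[0,q_0)$ we have $m=0$, so the field is a Brownian motion independent of the couplings. At fixed couplings, $M_{q_0}$ is an odd function of the Gaussian vector $h_{q_0}$. Its Hermite expansion gives
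\[
\Gamma_n(q)=\sum_{k\text{ odd}}b_k\,(q/q_0)^k\quad\text{for }q\leq q_0,\qquad b_k\geq0 .
\]
Consequently
\[
\int_0^{q_0}(\Gamma_n(q)-q)\,dq\leq\frac{q_0}4\big(b_1+\Gamma_n(q_0)-2q_0\big).
\]
At fixed couplings, the linear part of the first component of $M_{q_0}$ has the law of $\rho Z$. Here $Z$ is standard Gaussian, $0\leq\rho\leq1$ and $\E\rho^2=b_1$. If $b_1\geq q_0/2$, then $\rho^2\geq q_0/4$ with probability at least $q_0/4$. The component itself is bounded by one, so in this case
\[
\Gamma_n(q_0)-b_1\geq\frac{q_0}4\,\E\big(\tfrac12\sqrt{q_0}\,|Z|-1\big)_+^2 .
\]
Whether or not $b_1\geq q_0/2$, we conclude that there is $\epsilon_0>0$, depending only on $q_0$, such that for large $n$
\begin{equation}\label{negative}
\int_0^{q_0}(\Gamma_n(q)-q)\,dq\leq-\epsilon_0 .
\end{equation}

Put $\mu=\epsilon_0x_n^{-1/2}/8$. Let $p_\mu$ vanish on $[0,\mu)$ and equal $p^*$ elsewhere. This replaces $m$ by $\max(m,\mu)$. The variation $\delta m$ equals $\mu$ on $[0,q_0)$, lies in $[0,\mu]$ on $[q_0,p^*(\mu))$, and vanishes afterwards.

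Consider the systems with $m+s\,\delta m$, for $0\leq s\leq1$. After time $p^*(\mu)$ their drifts coincide. Before that time their drifts have norm at most $\tau_n\mu\sqrt N$. By Girsanov's formula and Pinsker's inequality, the joint laws of couplings, field and spins are within total variation distance $\mu\sqrt{x_n}$ of each other. Now $1-\Gamma(q)$ is the minimum of $\E(S_1-g)^2$ over functions $g\in[-1,1]$ of the couplings and of the field up to time $q$. So the function $\Gamma$ of each of these systems differs from $\Gamma_n$ by at most $4\mu\sqrt{x_n}=\epsilon_0/2$.

Integrating Eq.~\eqref{var} over $s$ and using Eq.~\eqref{negative}, we find for large $n$
\[
\cP_n(p_\mu)-\cP_n(p^*)\leq\frac{\tau_n\mu}2\Big(-\frac{\epsilon_0}2+p^*(\mu)-q_0\Big)\leq-\frac{\epsilon_0^2}{64}\,\tau_nx_n^{-1/2}.
\]
This contradicts Eq.~\eqref{almost}.
\end{proof}

We say that there is \emph{spin-glass order} at $\beta$ if $\limsup_n\E\langle R^2\rangle>0$. Combining Theorem \ref{zero} with Guerra's overlap identities \cite{guerra96} and an argument of Newman and Stein \cite{NS}, we obtain the following

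\begin{thm}[Order implies replica symmetry breaking]\label{rsb}
Let $1/2<\sigma<2/3$, and suppose that there is spin-glass order at $\beta$. Let $v_n=\E\langle R^4\rangle-(\E\langle R^2\rangle)^2$.
\begin{itemize}
\item[(a)] Along any sequence of volumes where $\E\langle R^2\rangle$ stays away from zero, $\liminf v_n>0$.
\item[(b)] The mean thermal variance of $R^2$ is $\frac23v_n+o(1)$, and the sample-to-sample variance of $\langle R^2\rangle$ is $\frac13v_n+o(1)$.
\item[(c)] For some pair of sites $i,j$, the correlation $\langle S_iS_j\rangle$ does not converge in probability as $n\to\infty$.
\end{itemize}
\end{thm}

\begin{proof}
(a) Every limiting law along such a sequence has zero in its support and is not concentrated at zero. Hence $R^2$ is not constant under it.

(b) Let $Q_{12}=R^2$, and define $Q_{13},Q_{34}$ in the same way for other pairs of replicas. Under $\E\langle\cdot\rangle$, let $v'=\Cov(Q_{12},Q_{13})$ and $v''=\Cov(Q_{12},Q_{34})=\Var\langle R^2\rangle$. Let $\mathcal E$ be the top-level term of $-\beta H_n$. We add to it an independent Gaussian constant, so that its covariance is $\xi Q_{12}$ with $\xi=N\lambda_n/2\to\infty$. Two integrations by parts give
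\[
\Var\mathcal E=\xi+\xi^2(2v'-v_n),\qquad\Var\langle\mathcal E\rangle=\xi\,\E\langle Q_{12}\rangle+\xi^2(v_n-6v'+6v'').
\]
The Brascamp-Lieb inequality given $S$, used as in Lemma \ref{three}(c), shows that $\Var\mathcal E\leq\xi$. Since $0\leq\Var\langle\mathcal E\rangle\leq\Var\mathcal E$, both expressions in parentheses are $O(1/\xi)$. Thus $v''=v_n/3+O(1/\xi)$.

(c) Suppose that all the correlations converge in probability. Then $\langle R_l^2\rangle$ converges in $L^2$ for each fixed $l$. By Eq.~\eqref{lock} with $\tau=0$, the value $Z_n$ of $\langle R^2\rangle$ in volume $2^n$ is a Cauchy sequence in $L^2$. Let $Z_n'$ be the same quantity for the independent copy $H_n'$. By symmetry, $Z_{n+1}-Z_n'$ has the same law as $Z_{n+1}-Z_n$. Hence $2\Var Z_n=\E(Z_n-Z_n')^2\to0$, which contradicts (a) and (b).
\end{proof}

We finally turn to low temperatures. In a $k$-step RSB phase, $|R|$ takes $k+1$ values. The next theorem shows that no fixed $k$ describes the whole spin-glass phase. It also shows that the hypothesis of Theorem \ref{rsb} holds at large $\beta$, in agreement with \cite{franz,FPR}.

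\begin{thm}[Unbounded number of steps]\label{steps}
Let $1/2<\sigma<2/3$. For every $k$ there is $\beta_k<\infty$ such that, for $\beta\geq\beta_k$, the support of every limiting overlap law contains at least $k$ points of $(0,1)$.
\end{thm}

\begin{proof}
Let $\beta\geq2$, take $p^*$ from Theorem \ref{order}, and put $g(s)=1-p^*(s/\beta)$ for $1\leq s<\beta$. We bound the nonincreasing function $g$ from above and below, uniformly in $\beta$.

For the upper bound, let $K=2^r$, and let $p$ minimize $\cP_r(p)+\frac14\tau_r\|p-p^*\|^2$. As in the proof of Theorem \ref{improve}, $\|\gamma-p^*\|^2\leq Cx_r^{-1/2}$. Equation \eqref{thermal} for a single site reads $1-\gamma(u)\leq C\theta(u)$, with $y=\tau_r$. Averaging over $u\in(s/(2\beta),s/\beta)$ gives
\[
g(s)\leq C\log^2(2+s)\,K^{2\sigma-1}s^{-2}+C\big(sK^{1-\sigma}\big)^{-1/2}.
\]
We choose $K$ of order $s^{3/(3\sigma-1)}$ and obtain $g(s)\leq C\log^2(2+s)\,s^{-1/(3\sigma-1)}$. Since $\sigma<2/3$, there is $\nu=\nu(\sigma)>1$ such that
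\begin{equation}\label{upper}
g(s)\leq Cs^{-\nu}.
\end{equation}

For the lower bound, consider a system $(\bt^n,\tau,p)$ with $n\geq1$, $\tau\leq1$ and $p$ a step path. Fix $u=s/\beta\leq1/2$ and let $A=\int_u^1(1-\gamma)$. Let $\tilde J_j$ be the total coefficient of $S_1S_j$ in $X$, let $b_j$ be its variance, and put $V=\sum_{j\neq1}b_j$. We set
\[
\ell=\sum_{j\neq1}\tilde J_jS_1S_j,\qquad
G_v=\sum_{j\neq1}\frac{b_j}V\Big(1-S_1S_j\,\E[S_1S_j|\cF_{p(v)}]\Big).
\]
Then $0\leq G_v\leq2$. Two replicas can disagree on $S_1S_j$ only if they disagree on $S_1$ or on $S_j$, so $\E G_v\leq2(1-\gamma(v))$.

We need two estimates on $\ell$. By the equivalence of the sites, the contribution of level $l$ to $\E|\ell|$ is at most the mean operator norm of the coupling matrix of one block. Thus $\E|\ell|\leq C\sum_l\sqrt{\lambda_l}\leq C\beta$. Next, let $\ell'=\ell+S_1h$, where $h$ is the final field at site $1$, so that $\E|h|\leq2\sqrt\tau$. Given $\cF_1$ and the other spins, $|\ell'|$ is fixed, $S_1$ has variance $\cosh^{-2}\ell'$, and $\ell'$ is negative with probability at most $\cosh^{-2}\ell'$. Hence $\PP(\ell'\leq2)\leq C(1-\Gamma(1))\leq CA$, and
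\[
\PP(\ell\leq1)\leq C(A+\sqrt\tau).
\]

We now integrate by parts in Eq.~\eqref{density}, in the direction that shifts each $\tilde J_j$ by $S_1S_jb_j/V$. For bounded Lipschitz $F$, this gives
\[
\E F'(\ell)=\E\Big[F(\ell)\Big(\frac\ell V-\int_0^1G_v\,dv\Big)\Big].
\]
Take $F(\ell)=\ell_+$ for $\ell\leq1$, and $F(\ell)=e^{-(2u+1/\beta)(\ell-1)}$ for $\ell>1$. The right-hand side is at least $-2u\,\E F(\ell)-2A$. Therefore
\[
\beta^{-1}\E\big[F(\ell)1_{\{\ell>1\}}\big]\leq2\PP(\ell\leq1)+2A\leq C(A+\sqrt\tau).
\]
By Markov's inequality, either $\PP(\ell\leq1)\geq1/4$ or $\PP(1<\ell\leq C\beta)\geq1/2$. In both cases $A+\sqrt\tau\geq c\beta^{-1}e^{-Cs}$. This inequality extends to all paths. We apply it to the minimizers converging to $p^*$, for which $\gamma=p$ and $\tau\to0$. With Eq.~\eqref{upper}, we obtain
\[
ce^{-Cs}\leq\int_s^\beta g(r)\,dr\leq\int_1^\infty\min\big(g(s),Cr^{-\nu}\big)\,dr\leq Cg(s)^{1-1/\nu}.
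\]

We have shown that $ce^{-Cs}\leq g(s)\leq Cs^{-\nu}$ for $1\leq s\leq\beta/2$. Choose $s_1$ so that the upper bound at $s_1$ is below one. Then choose each $s_{j+1}>s_j$ so that the upper bound at $s_{j+1}$ is below the lower bound at $s_j$. These numbers do not depend on $\beta$. For $\beta\geq2s_k$, the values $p^*(s_j/\beta)$, $1\leq j\leq k$, are distinct points of $(0,1)$. They lie in the support by Theorem \ref{order}.
\end{proof}

\section{Conclusions and Outlook}

For the zero-field HEA with $1/2<\sigma<2/3$, we have shown that the overlap distribution reaches zero at every temperature. The droplet form of this distribution therefore occurs nowhere in the spin-glass phase, however close to its boundary. We have also shown that the number of overlap values is unbounded as the temperature goes to zero. These statements concern the Gibbs measure of the unperturbed model.

Theorems \ref{nmf}, \ref{opf} and \ref{order} hold for all $1/2<\sigma<1$. The restriction on $\sigma$ comes from a competition between two powers. When the block is enlarged by a factor $K$, the stability condition weakens by $K^{2\sigma-1}$, while the relative accuracy of the bound improves by $K^{1-\sigma}$. The second effect wins only for $\sigma<2/3$. Going further may require combining our bounds with the multiscale argument of \cite{FPR}. Even for $\sigma<2/3$, we have not proved that the limiting overlap law is unique, that it has a positive density at zero, or that its support is infinite at a fixed temperature. Nor have we addressed ultrametricity.

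\end{document}
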